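\documentclass{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{A Short Proof of the Bethe Lower Bound for\\ Log-supermodular Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruozzi proved that the Bethe partition function of a binary graphical model with log-supermodular potentials never exceeds the true partition function. We give a short, self-contained proof that allows factors of any size and potentials that vanish. The proof splits one variable into two and applies opposite external fields to the copies. This preserves the Bethe approximation, and a $2\times 2$ determinant inequality provides fields that keep the partition function from growing by more than an arbitrarily small amount. After finitely many splits the factors are disjoint, and the bound is Jensen's inequality. Separately, we give a short entropy proof of Ruozzi's variant of the ``four functions'' theorem, and hence of his inequality for graph covers.
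\end{abstract}

\section{Introduction}

The partition function $Z$ of a graphical model is usually hard to compute, and the Bethe partition function $\ZB$ is a widely used substitute. It is the maximum of a variational objective whose stationary points correspond to the fixed points of belief propagation (BP) \cite{yfw}. Sudderth, Wainwright, and Willsky \cite{sww} conjectured that $\ZB\leq Z$ for attractive pairwise binary models. Ruozzi \cite{ruozzi} proved this for all binary models with log-supermodular potentials. He used weak majorization to establish a variant of the ``four functions'' theorem, deduced a bound on the partition function of every graph cover, and then applied Vontobel's formula \cite{vontobel} for $\ZB$ as the growth rate of an average over covers.

Proofs that avoid Vontobel's formula are known for pairwise models. Weller and Jebara \cite{wj} showed that clamping a variable and adding the two optimized Bethe values can only raise the approximation. Watanabe \cite[Section 3.3 and Appendix G]{watanabe} fixes the singleton marginals of an Ising model and deletes its edges one at a time, adjusting two fields before each deletion. Using information projections and double covers, he obtains an exact decomposition of the error. For larger factors, Straszak and Vishnoi \cite{sv} use convex duality to write $\ZB$ as a polynomial optimization problem, and prove $\ZB\leq Z$ for bipartite normal factor graphs that satisfy a family of $2\times 2$ determinant inequalities, called iterated positive correlation. They verify this condition for real stable models. It can also be verified for log-supermodular models by Lemma \ref{lem:marg} below, so their method is the closest precedent for ours.

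The main contribution of this work is a direct proof of Ruozzi's bound in full generality. It uses the same determinant inequality as \cite{sv} and, like \cite{watanabe}, keeps the marginals fixed while adjusting two fields at a time. The operation on the model, cloning a variable and placing new potentials on the two copies, comes from Choi and Darwiche \cite{cd}. What we add is a choice of these potentials for which the induction step is one term-by-term comparison and one cancellation. As a result, the proof needs no graph covers, majorization, duality, normal form, or optimality conditions. It occupies Sections \ref{sec:marg} and \ref{sec:main}, and the only result it takes for granted is Jensen's inequality.

The two intermediate theorems of \cite{ruozzi} are of interest in themselves, although our proof does not need them. As a second contribution, Section \ref{sec:covers} recovers both, with the subadditivity of entropy in place of majorization.

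\section{Undirected Graphical Models}

A binary graphical model $G$ consists of a finite set $V$ of variables, a collection $\mathcal{A}$ of nonempty subsets of $V$ called factors, and potentials $\phi_i:\{0,1\}\to\Rp$ for $i\in V$ and $\psi_\alpha:\{0,1\}^\alpha\to\Rp$ for $\alpha\in\mathcal{A}$. Its weight function and partition function are
\[f^G(x)=\prod_{i\in V}\phi_i(x_i)\prod_{\alpha\in\mathcal{A}}\psi_\alpha(x_\alpha),\qquad Z(G)=\sum_{x\in\{0,1\}^V}f^G(x).\]

\begin{definition}
Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. We call $f:\{0,1\}^n\to\Rp$ \textbf{log-supermodular} if
\[f(x)f(y)\leq f(x\wedge y)f(x\vee y)\quad\text{for all }x,y.\]
A model is log-supermodular if each of its potentials $\psi_\alpha$ is.
\end{definition}

Every nonnegative function of one binary variable is log-supermodular. The property is preserved by taking products, adding dummy variables, and fixing variables. In particular, $f^G$ is log-supermodular whenever $G$ is, whatever the $\phi_i$ may be.

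\subsection{Bethe Approximations}

Throughout, an expectation $\E_\mu$ is a sum over the support of $\mu$, and $\log 0=-\infty$. For a probability distribution $\mu$ and a function $f\geq 0$ on a finite set, Jensen's inequality gives
\begin{equation}
\E_\mu\log\frac{f}{\mu}\leq\log\sum_x f(x),\label{eq:jensen}
\end{equation}
with equality when $\mu=f/\sum_x f(x)$.

The local marginal polytope $\mathcal{T}(G)$ is the set of families $\tau$ of probability distributions, $\tau_i$ on $\{0,1\}$ and $\tau_\alpha$ on $\{0,1\}^\alpha$, such that $\tau_i$ is the $i$th marginal of $\tau_\alpha$ whenever $i\in\alpha$. The Bethe approximation at $\tau$ is given by
\begin{equation}
\log\ZB(G,\tau)=\sum_{i\in V}\E_{\tau_i}\log\frac{\phi_i}{\tau_i}+\sum_{\alpha\in\mathcal{A}}\E_{\tau_\alpha}\log\frac{\psi_\alpha\prod_{i\in\alpha}\tau_i}{\tau_\alpha}.\label{eq:bethe}
\end{equation}
Each term lies in $[-\infty,\infty)$. The Bethe partition function is $\ZB(G)=\max_{\tau\in\mathcal{T}(G)}\ZB(G,\tau)$. Our goal is to prove that $\ZB(G)\leq Z(G)$ for every log-supermodular $G$, and we do so one $\tau$ at a time.

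\section{Two Inequalities for Log-supermodular Functions}
\label{sec:marg}

The first lemma is a classical consequence of the four functions theorem \cite{ad,kr}. We include the standard direct proof.

\begin{lemma}\label{lem:marg}
Summing a log-supermodular function over some of its variables gives a log-supermodular function of the others.
\end{lemma}
\begin{proof}
It suffices to sum out the last variable of a log-supermodular $f$. Fix $x,y$, and for $s\in\{0,1\}$ put
\[a_s=f(x,s),\quad b_s=f(y,s),\quad c_s=f(x\wedge y,s),\quad d_s=f(x\vee y,s).\]
We must show $(a_0+a_1)(b_0+b_1)\leq(c_0+c_1)(d_0+d_1)$. Since $a_sb_s\leq c_sd_s$, it is enough to show $P+Q\leq R+S$, where $P=a_0b_1$, $Q=a_1b_0$, $R=c_0d_1$, and $S=c_1d_0$. Log-supermodularity gives $P,Q\leq R$ and $PQ=(a_0b_0)(a_1b_1)\leq RS$. If $R=0$, then $P=Q=0$. Otherwise, $(R-P)(R-Q)\geq0$ gives $P+Q\leq R+PQ/R\leq R+S$.
\end{proof}

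The second lemma supplies the external field. The parameter $\varepsilon$ is there only to accommodate zeros.

\begin{lemma}\label{lem:field}
If $g:\{0,1\}^2\to\Rp$ is log-supermodular and $\varepsilon>0$, then there is a real $r>0$ such that
\[g(s,t)\,r^{s-t}\leq g(s,s)+\varepsilon\quad\text{for all }s,t\in\{0,1\}.\]
\end{lemma}
\begin{proof}
The cases $s=t$ hold for every $r$. The other two cases ask that
\[\frac{g(0,1)}{g(0,0)+\varepsilon}\leq r\leq\frac{g(1,1)+\varepsilon}{g(1,0)},\]
where the right endpoint is $\infty$ if $g(1,0)=0$. Since $g(0,1)g(1,0)\leq g(0,0)g(1,1)$, the left endpoint is strictly smaller than the right one. Take any $r$ strictly between them.
\end{proof}

\section{Variable Splitting and the Partition Function}

We now prove the lower bound, and then recall how a change of variables carries it to some models that are not log-supermodular.

\subsection{Log-supermodularity and Variable Splitting}
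\label{sec:main}

\begin{theorem}[Ruozzi \cite{ruozzi}]\label{thm:main}
If $G$ is a log-supermodular binary graphical model, then $\ZB(G,\tau)\leq Z(G)$ for every $\tau\in\mathcal{T}(G)$. That is, $\ZB(G)\leq Z(G)$.
\end{theorem}
\begin{proof}
Let $\deg i$ be the number of factors containing $i$. We prove the statement for all $G$ and $\tau$ by induction on $m(G)=\sum_{i\in V}\max\{\deg i-1,0\}$.

If $m(G)=0$, the factors are pairwise disjoint. Let $\mu$ be the product of all the $\tau_\alpha$ and of those $\tau_i$ with $\deg i=0$. For each $i$ of degree one, the two occurrences of $\log\tau_i$ in \eqref{eq:bethe} cancel. Hence $\log\ZB(G,\tau)=\E_\mu\log(f^G/\mu)$, which is at most $\log Z(G)$ by \eqref{eq:jensen}.

If $m(G)>0$, choose a variable $v$ of degree at least two. In one of the factors containing $v$, replace $v$ by a new variable $w$, keeping the tables $\psi$ and $\tau$ of that factor. Call the resulting collection of factors $\mathcal{A}'$, and define
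\[g(s,t)=\sum_{\substack{x\in\{0,1\}^{V\cup\{w\}}\\ x_v=s,\ x_w=t}}\ \prod_{i\in V}\phi_i(x_i)\prod_{\alpha\in\mathcal{A}'}\psi_\alpha(x_\alpha).\]
Setting $x_w=x_v$ restores the original model, so $g(0,0)+g(1,1)=Z(G)$. By Lemma \ref{lem:marg}, $g$ is log-supermodular. Fix $\varepsilon>0$ and take $r$ from Lemma \ref{lem:field}. Let $G'$ be the model on $V\cup\{w\}$ with factors $\mathcal{A}'$, with
\[\phi'_v(s)=\phi_v(s)\,r^{s},\qquad\phi'_w(t)=\tau_v(t)\,r^{-t},\]
and with all other potentials unchanged. Then $G'$ is log-supermodular and $m(G')=m(G)-1$. Setting $\tau'_w=\tau_v$ extends $\tau$ to a point $\tau'\in\mathcal{T}(G')$.

In passing from $(G,\tau)$ to $(G',\tau')$, the term of $v$ in \eqref{eq:bethe} gains $\tau_v(1)\log r$, the new term of $w$ equals $-\tau_v(1)\log r$, and every other term stays the same. Thus $\ZB(G',\tau')=\ZB(G,\tau)$. By the induction hypothesis and the choice of $r$,
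\[\ZB(G,\tau)\leq Z(G')=\sum_{s,t}\tau_v(t)\,g(s,t)\,r^{s-t}\leq\sum_{s,t}\tau_v(t)\big(g(s,s)+\varepsilon\big)=Z(G)+2\varepsilon.\]
As $\varepsilon>0$ was arbitrary, $\ZB(G,\tau)\leq Z(G)$.
\end{proof}

The beliefs at a fixed point of BP form a point of $\mathcal{T}(G)$, so the theorem includes the conjecture of \cite{sww}.

\subsection{Beyond Log-supermodularity}

Exchanging the labels $0$ and $1$ at a variable changes neither $Z$ nor $\ZB$. As observed in \cite{ruozzi}, the bound therefore holds for every model that becomes log-supermodular after such exchanges. For example, independent sets are counted by the edge potentials $1-x_ix_j$. In a bipartite graph, exchanging the labels on one side turns these into the log-supermodular potentials $1-x_i(1-x_j)$. Theorem \ref{thm:main} allows zeros, so it applies to this model directly.

\section{The ``Four Functions'' Theorem and Graph Covers}
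\label{sec:covers}

We turn to the intermediate theorems of \cite{ruozzi}. Given $x^1,\ldots,x^k\in\{0,1\}^n$, sort the $k$ values in each coordinate into decreasing order, and denote the resulting vectors by $z^1(x^1,\ldots,x^k)\geq\cdots\geq z^k(x^1,\ldots,x^k)$.

\subsection{An Entropy Proof of Ruozzi's Variant}

The difficult case is $n=1$, which is where \cite{ruozzi} uses majorization. We instead combine \eqref{eq:jensen} with the standard uncrossing argument for supermodular functions (see \cite{lovasz}). Gozlan, Roberto, Samson, and Tetali \cite{grst} earlier used entropy and couplings to prove the original four functions theorem. Write $\Ent(\mu)=-\E_\mu\log\mu$, and recall that a distribution $\mu$ with one-variable marginals $\mu_1,\ldots,\mu_k$ satisfies $\Ent(\mu)\leq\sum_i\Ent(\mu_i)$. This is \eqref{eq:jensen} with $f=\prod_i\mu_i$.

\begin{lemma}\label{lem:base}
Let $g:\{0,1\}^k\to\Rp$ be log-supermodular and let $f_1,\ldots,f_k:\{0,1\}\to\Rp$. If $g(x)\leq\prod_i f_i(z^i(x_1,\ldots,x_k))$ for all $x\in\{0,1\}^k$, then
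\[\sum_x g(x)\leq\prod_{i=1}^k\big(f_i(0)+f_i(1)\big).\]
\end{lemma}
\begin{proof}
We may assume that $g$ is not identically zero. Let $\mu=g/\sum_x g(x)$. Consider the distributions $\nu$ on the support of $g$ that have the one-variable marginals $\mu_1,\ldots,\mu_k$ and satisfy $\E_\nu\log g\geq\E_\mu\log g$. They form a nonempty compact set. Choose one that maximizes $\E_\nu(x_1+\cdots+x_k)^2$.

If the support of $\nu$ contained incomparable points $x$ and $y$, we could remove the same small mass from each and add it to each of $x\wedge y$ and $x\vee y$. This preserves the marginals. By log-supermodularity, it stays within the support of $g$ and does not decrease $\E_\nu\log g$. It strictly increases the maximized quantity, a contradiction.

The support of $\nu$ is therefore a chain. Hence a single permutation $\pi$ sorts all of its points: $z^i(x_1,\ldots,x_k)=x_{\pi(i)}$ whenever $\nu(x)>0$. Using subadditivity, the hypothesis, and \eqref{eq:jensen} in turn,
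\begin{align*}
\log\sum_x g(x)=\E_\mu\log g+\Ent(\mu)&\leq\E_\nu\log g+\sum_i\Ent(\mu_i)\\
&\leq\sum_i\Big[\E_{\mu_{\pi(i)}}\log f_i+\Ent(\mu_{\pi(i)})\Big]\\
&\leq\sum_i\log\big(f_i(0)+f_i(1)\big).\qedhere
\end{align*}
\end{proof}

The remaining deductions follow \cite{ruozzi}, and we give them for completeness.

\begin{theorem}[Ruozzi \cite{ruozzi}]\label{thm:kfunc}
Let $g:(\{0,1\}^n)^k\to\Rp$ be log-supermodular and let $f_1,\ldots,f_k:\{0,1\}^n\to\Rp$. If $g(x^1,\ldots,x^k)\leq\prod_i f_i(z^i(x^1,\ldots,x^k))$ everywhere, then
\[\sum_{x^1,\ldots,x^k}g(x^1,\ldots,x^k)\leq\prod_{i=1}^k\sum_x f_i(x).\]
\end{theorem}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write $x^i=(y^i,s_i)$ with $s_i\in\{0,1\}$. Let $g'$ be the sum of $g$ over $s_1,\ldots,s_k$, and let $f'_i(y)=f_i(y,0)+f_i(y,1)$. For fixed $y^1,\ldots,y^k$, apply Lemma \ref{lem:base} to $g$ as a function of $s_1,\ldots,s_k$ and to the functions $f_i(z^i(y^1,\ldots,y^k),\cdot\,)$. This gives $g'(y^1,\ldots,y^k)\leq\prod_i f'_i(z^i(y^1,\ldots,y^k))$. By Lemma \ref{lem:marg}, $g'$ is log-supermodular, so the induction hypothesis applies to $g'$ and the $f'_i$. These have the same total sums as $g$ and the $f_i$.
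\end{proof}

\subsection{Log-supermodularity and Graph Covers}

\begin{definition}
A \textbf{$k$-cover} of $G$ is a model $H$ with $k$ copies of each variable and each factor of $G$, every copy carrying the original potential. For each $\alpha\in\mathcal{A}$ and $i\in\alpha$, a bijection assigns to each copy of $\alpha$ the copy of $i$ that it uses in place of $i$.
\end{definition}

\begin{corollary}[Ruozzi \cite{ruozzi}]
If $G$ is log-supermodular and $H$ is a $k$-cover of $G$, then
\[\ZB(G)^k\leq Z(H)\leq Z(G)^k.\]
\end{corollary}
\begin{proof}
Copying $\tau\in\mathcal{T}(G)$ to $H$ multiplies \eqref{eq:bethe} by $k$, so the lower bound follows from Theorem \ref{thm:main} applied to $H$.

For the upper bound, number the copies of each variable, and let $x^a\in\{0,1\}^V$ list the values of the $a$th copies. The copies of a factor $\alpha$ receive arguments $y^1,\ldots,y^k\in\{0,1\}^\alpha$, which in each coordinate are a rearrangement of $x^1_\alpha,\ldots,x^k_\alpha$. Replacing $(y^a,y^{a+1})$ by $(y^a\vee y^{a+1},y^a\wedge y^{a+1})$ does not decrease the product of the $k$ values of $\psi_\alpha$. Making $k-1$ passes of these replacements over $a=1,\ldots,k-1$ performs bubble sort in every coordinate at once. Hence
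\[\prod_{a=1}^k\psi_\alpha(y^a)\leq\prod_{a=1}^k\psi_\alpha\big(z^a(x^1,\ldots,x^k)_\alpha\big).\]
Sorting leaves the product of the unary potentials unchanged, so $f^H(x^1,\ldots,x^k)\leq\prod_a f^G(z^a(x^1,\ldots,x^k))$. Now apply Theorem \ref{thm:kfunc} with $g=f^H$ and $f_1=\cdots=f_k=f^G$.
\end{proof}

\section{Conclusions}

The Bethe lower bound for log-supermodular models follows from Jensen's inequality and the fact that the two copies of a split variable are positively correlated. The inequality for graph covers is not needed for it, and has a short proof of its own.

The proof of Theorem \ref{thm:main} uses the binary alphabet and log-supermodularity only to find the field. Over any finite alphabet, the same step works whenever, for each $\varepsilon>0$, there is a positive function $\rho$ with $g(s,t)\rho(s)/\rho(t)\leq g(s,s)+\varepsilon$ for all $s,t$. It would be interesting to know which other classes of models, closed under splitting and under changes of the unary potentials, have this property.

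\end{document}
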